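# Active Learning under Misspecification Need Not Have a Patient Limit

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a Bayesian agent who experiments optimally with a misspecified model of her payoffs. With two subjective states, the characterization of Fudenberg, Romanyuk and Strack implies that convergence of beliefs is governed by a single threshold in the discount rate. We show that with three states there may be no threshold, and no limit as the agent becomes patient. We give one explicit problem with three states and five informative actions. For every full-support prior that makes some state sufficiently unlikely, the probability that beliefs converge moves infinitely often between nearly zero and nearly one as the discount rate vanishes. After a change in one true payoff, the agent instead settles with high probability on the best action along one vanishing sequence of discount rates, and on the worst action along another. Both conclusions hold for every optimal strategy.

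## 1 Introduction

Results on experimentation are often stated for a "sufficiently patient" agent. The phrase presumes that, past some point, the exact discount rate no longer matters. With a correctly specified model this is well founded: under suitable conditions on the prior, the agent's payoff approaches the full-information payoff, even uniformly over the true parameter (Fudenberg and He (2026)).

Fudenberg, Romanyuk and Strack (2017), henceforth FRS, found that patience has a different role when the model is misspecified. In their leading example beliefs converge above a critical discount rate and oscillate forever below it. Their characterization implies that two subjective states allow at most one such switch, and none if every action is informative (Proposition 2 below). So with two states one can still say whether a sufficiently patient agent's beliefs converge.

We show that this fails as soon as there is a third state. Keeping the Brownian payoffs of FRS, we construct a problem with three states and five informative actions. Fix $\varepsilon>0$ and any full-support prior that makes some state sufficiently unlikely. As the discount rate $r$ tends to zero, the probability that beliefs converge has lower limit at most $\varepsilon$ and upper limit at least $1-\varepsilon$. The two outcomes recur periodically in $\log\log(1/r)$. In a variant, the outcomes are settling on the objectively best action and settling on the objectively worst. Only $r$ varies in these statements.

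Berk (1966) showed that misspecified beliefs are governed by Kullback-Leibler divergence, and Nyarko (1991) that endogenous data can make them cycle. Convergence and stability with many states have since been studied by Bohren and Hauser (2021), Fudenberg, Lanzani and Strack (2021), and Frick, Iijima and Ishii (2023). The examples closest to ours are those of Esponda, Pouzo and Yamamoto (2021) and Li and Oikonomou (2024), in which even action frequencies fail to converge. We use an expanding cycle of this kind, an idea that goes back to Shapley (1964). Dai, Chen and Qian (2026) study Thompson sampling and find persistent fluctuations on faces of the simplex, which also occur here. Those examples concern the limit in time for a fixed decision rule. To our knowledge, it has not been shown before that the long-run outcome of optimal misspecified learning can fail to have a limit in the discount rate.

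Vanishing-discount limits are known to fail for the values of zero-sum games (Vigeral (2013), Ziliotto (2016)). In our problem the agent's normalized subjective value converges, and the oscillation is in what actually happens to her.

The main difficulty is to identify optimal behavior along histories that the agent considers extremely unlikely. The first-order theory of Chernoff (1959) and Graves and Lai (1997) suggests which experiments she needs. It does not give their order, and under misspecification the order determines the outcome. We therefore approximate the value function by an explicit sum of two-state terms, accurately enough to identify the action taken. We then pass from subjective to objective probabilities over short intervals of time, a device also used by Fudenberg and He (2026).

## 2 The Model

An agent chooses from a finite set $A$ in continuous time and observes her payoffs. Action $a$ yields
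$$d\pi_t=\tilde\pi(a)\,dt+\sigma(a)\,dB_t,$$
where $B$ is a Brownian motion. She knows $\sigma$. She believes that the mean payoff function is $\pi^i$ for an unknown state $i\in\{1,2,3\}$, and we read state indices modulo 3. Her posterior is $p_t$, and her prior $p_0$ has full support. She maximizes her subjective expected payoff, discounted at rate $r\in(0,1)$. Throughout,
$$L=\log(1/r).$$

As in Bolton and Harris (1999), she may divide each instant among actions. A strategy is a progressively measurable process $s_t\in\Delta(A)$. She observes the payoff from each action separately, with drift and variance multiplied by $s_t(a)$. Dividing time does not change the value of the problem, but it ensures that an optimal strategy exists in the weak formulation. These facts and the dynamic programming principle are standard (El Karoui, Nguyen and Jeanblanc-Picqué (1987)). Our results cover all optimal strategies, whether or not they divide time.

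The agent *settles on* $a$ if her beliefs converge and the total time she spends on other actions is finite. Unless we say otherwise, probabilities are objective, that is, computed under $\tilde\pi$.

## 3 An Example with Three States

Let $A=\{e_1,e_2,e_3,x_1,x_2\}$, fix $\eta\in(0,10^{-5}]$, and let $\xi\in\{0,23\}$.

| | $e_1$ | $e_2$ | $e_3$ | $x_1$ | $x_2$ |
|---|---|---|---|---|---|
| $\pi^1$ | 2 | 1 | 1 | 3 | 0 |
| $\pi^2$ | 1 | 2 | 0 | 3 | 4 |
| $\pi^3$ | 21 | 22 | 24 | 23 | 4 |
| $\sigma^2$ | 1/2 | 1/2 | 1/2 | 2 | 8 |
| $\tilde\pi$ | 1 | 12.5 | $12.5-\eta$ | $\xi$ | 30 |

Put
$$\kappa=399\cdot\frac{11}{10}\cdot\frac{24-48\eta}{46\eta}.$$

**Theorem 1.** *For every $\varepsilon>0$ there is $\bar p>0$ with the following property. For every full-support prior with $\min_i p_0(i)<\bar p$, there are $D_0>0$ and $n_0$ such that, for all integers $n\ge n_0$ and under every optimal strategy:*

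*i) If $\frac{10}{3}\le \frac{\log(1/r)}{\kappa^nD_0}\le\frac72$, then with probability at least $1-\varepsilon$ the agent settles on $x_2$.*

*ii) If $\frac18\le \frac{\log(1/r)}{\kappa^nD_0}\le\frac17$, then with probability at least $1-\varepsilon$ her beliefs fail to converge when $\xi=23$, and she settles on $x_1$ when $\xi=0$.*

**Corollary 1.** *Fix such a prior and choose any optimal strategy for each $r$. If $\xi=23$, then*
$$\liminf_{r\to0}\mathbb P[p_t\text{ converges}]\le\varepsilon,\qquad \limsup_{r\to0}\mathbb P[p_t\text{ converges}]\ge1-\varepsilon .$$
*If $\xi=0$, there are two sequences of discount rates tending to zero along which, with probability at least $1-\varepsilon$, the long-run average payoff equals $\max_a\tilde\pi(a)$ and $\min_a\tilde\pi(a)$ respectively.*

The intuition is as follows. The optimal actions in states 1, 2 and 3 are $x_1$, $x_2$ and $e_3$. Action $x_j$ cannot distinguish state $j$ from state $j+1$. A patient agent who favors $j\in\{1,2\}$ therefore experiments with $e_j$ until the log odds against $j+1$ are about $L$. At smaller log odds she mostly plays $e_i$ whenever $i$ is the most likely state.

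The true payoffs from $e_i$ fit state $i+1$ best and state $i-1$ worst. So the lead passes from 1 to 2 to 3 and back, and each lap multiplies the log odds by about $\kappa$. The spiral ends when the log odds reach order $L$, and the outcome depends on where in the lap this happens.

If state 3 is dismissed first, the agent adopts $x_2$ and keeps it. If state 2 is dismissed first, she adopts $x_1$. When $\xi=0$ she keeps that action too. When $\xi=23$, action $x_1$ points to state 3 while $e_3$ points to state 1, so she oscillates forever.

Noise does not erase the phase of the spiral. The laps grow geometrically, so their relative errors are summable.

## 4 Beliefs and Optimal Experimentation

From now on $c,C>0$ denote constants that may change from line to line. They may depend on $\eta$, but not on $r$, the prior or the strategy. Statements about the example assume that $r$ is sufficiently small and that the agent follows an optimal strategy. Proofs not given in the text are in the Appendix.

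### 4.1 Log Odds and Kullback-Leibler Divergence

Define the loss and the information rate of an action by
$$\ell_i(a)=\max_{a'}\pi^i(a')-\pi^i(a),\qquad J_{ij}(a)=\frac{(\pi^i(a)-\pi^j(a))^2}{2\sigma(a)^2}.$$

| | $e_1$ | $e_2$ | $e_3$ | $x_1$ | $x_2$ |
|---|---|---|---|---|---|
| $\ell_1$ | 1 | 2 | 2 | 0 | 3 |
| $\ell_2$ | 3 | 2 | 4 | 1 | 0 |
| $\ell_3$ | 3 | 2 | 0 | 1 | 20 |
| $J_{12}$ | 1 | 1 | 1 | 0 | 1 |
| $J_{13}$ | 361 | 441 | 529 | 100 | 1 |
| $J_{23}$ | 400 | 400 | 576 | 100 | 0 |

The log odds $R_{ij}=\log(p(i)/p(j))$ form a point $R$ in a plane. Write
$$\|R\|=\max_{i,j}|R_{ij}|,\qquad d(R)=\min_{i\ne j}|R_{ij}|.$$
The three lines $R_{ij}=0$ divide the plane into six open *chambers*, one for each ranking of the states. A most likely state is a *leader*.

Under action $a$, the process $R_{ij}$ has variance rate $2J_{ij}(a)$. As in FRS, its objective drift is a difference of Kullback-Leibler divergences:
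$$\Delta_{ij}(a)=\frac{(\pi^j(a)-\tilde\pi(a))^2-(\pi^i(a)-\tilde\pi(a))^2}{2\sigma(a)^2}.$$
Thus under $e_i$, the log odds $R_{i,i+1}$ drift down at a rate $u_i$ and $R_{i,i-1}$ drift up at a rate $v_i$, where
$$(u_1,v_1)=(1,399),\quad (u_2,v_2)=(20,22),\quad (u_3,v_3)=(46\eta,\,24-48\eta).\tag{4.1}$$
The ratios $\kappa_i=v_i/u_i$ exceed one, their product is $\kappa$, and $\kappa_3>52000$. Under $x_j$ the log odds $R_{j,j+1}$ are constant, and
$$\Delta_{21}(x_2)=14,\qquad \Delta_{13}(x_1)=\Delta_{23}(x_1)=10(13-\xi).\tag{4.2}$$

### 4.2 The Value Function

Take a reference measure under which payoffs have no drift, with expectation $\mathbb E^0$. Let $q_i(t)$ be $p_0(i)$ times the likelihood ratio of state $i$ with respect to this measure. Then $p_t=q_t/|q_t|$, where $|q|=q_1+q_2+q_3$. We write $q_{\max}\ge q_{\rm mid}\ge q_{\min}$ for the ordered coordinates.

Under the reference measure, $q$ is a martingale whose generator under action $a$ is
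$$\mathcal L_a=\frac1{2\sigma(a)^2}\sum_{i,j}\pi^i(a)\pi^j(a)\,q_iq_j\,\partial_i\partial_j .$$
Extend functions of actions linearly to $\Delta(A)$. The agent's problem is equivalent to minimizing her expected loss,
$$V(q)=\inf_s\mathbb E^0\int_0^\infty e^{-rt}q_t\cdot\ell(s_t)\,dt,\qquad q_0=q.$$
The function $V$ is homogeneous of degree one. Along an optimal strategy, dynamic programming makes
$$\int_0^te^{-ru}q_u\cdot\ell(s_u)\,du+e^{-rt}V(q_t)\tag{4.3}$$
a martingale under the reference measure.

A *test function* is a finite sum of functions on $(0,\infty)^3$ that are homogeneous of degree one. Each summand must be $C^2$, or be a $C^1$ and piecewise $C^2$ function of two coordinates. Itô's formula applies to test functions. For a homogeneous function $U(q_i,q_j)$, and for a monomial $q^\alpha$ with $\sum_i\alpha_i=1$, differentiation gives
$$\mathcal L_aU=J_{ij}(a)\,q_i^2\,\partial_i^2U,\qquad \mathcal L_aq^\alpha=-\Big(\sum_{i<j}\alpha_i\alpha_jJ_{ij}(a)\Big)q^\alpha.\tag{4.4}$$
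For any test function define
$$G_U(q,a)=q\cdot\ell(a)+\mathcal L_aU(q)-rU(q).$$

**Lemma 1.** *i) If $U$ is a test function, $U/|q|$ is bounded and $G_U\ge0$, then $V\ge U$.*

*ii) Let $U$ be the minimum of finitely many nonnegative test functions $U_k$, with each $G_{U_k}(\cdot,a)$ upper semicontinuous. Suppose that whenever $U_k(q)=U(q)$, some action has $G_{U_k}(q,a)\le0$. Then $V\le U$.*

Our approximation to $V$ is built from
$$N(x,y)=\begin{cases}y,&y\le x,\\ x\,(1+\log(y/x)),&y>x,\end{cases}\qquad M(x,y)=\min\{x,y\}\,\big(2+|\log(x/y)|\big).$$
Both functions are concave and at most $2\sqrt{xy}$. Moreover,
$$N\le y,\qquad x^2N_{xx}=-x\mathbf 1_{\{y>x\}},\qquad x^2M_{xx}=-\min\{x,y\}.$$
Set $F_1=N(q_1,q_2/r)$ and $F_2=N(q_2/200,\,20q_3/r)$, and define
$$\begin{aligned}
W^1&=F_1+F_2+M(q_1,q_2)+M\Big(\frac{q_1}{529},\frac{3q_3}{361}\Big)+M\Big(\frac{7q_2}{3600},\frac{q_3}{200}\Big),\\
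W^0&=F_1+M(2q_1,3q_2)+M\Big(\frac{q_1}{529},\frac{3q_3}{361}\Big).
\end{aligned}$$
The term $F_j$ represents the cost of ruling out $j+1$ when $j$ is true. The $M$ terms represent the remaining costs of deciding between each pair of states. We use $W^0$ where the agent expects state 3 to be ruled out as a by-product of deciding between states 1 and 2.

To state the errors, let $g_{ij}=\sqrt{q_iq_j}$ and $\gamma=1/2500$, and put
$$\begin{aligned}
\Psi&=(g_{12}^{-1}+g_{13}^{-1}+g_{23}^{-1})^{-1},&
K^1&=\min\{g_{12},\ g_{12}(rq_2/q_3)^\gamma+2\sqrt r\,q_1\},\\
\Phi&=g_{13}\min\{1,(rq_1/q_2)^{1/4}\},&
K^0&=r^{-1/2}g_{23}\min\{1,(3q_2/(2q_1))^2\}.
\end{aligned}$$
Note that $q_{\min}/3\le\Psi\le\sqrt{q_{\rm mid}\,q_{\min}}$.

**Proposition 1.** *For $\iota\in\{0,1\}$ and all $q\in(0,\infty)^3$,*
$$-C(\Psi+\sqrt r\,|q|)\le V-W^\iota\le C(\Psi+\Phi+K^\iota).$$

### 4.3 Optimal Actions

A *window* begins at a stopping time. It ends when one unit of time has passed or $R$ has moved by 1 in norm, whichever comes first. Drifts and variances are bounded, so the conditional expected length of a window is at least $c$. For $A'\subset A$, let $T(A')$ be the objective expected time spent on $A'$ in the window, conditional on the history at its start.

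**Lemma 2.** *Let $U$ be a test function and $\mu,\delta>0$. Suppose that, at all log odds within distance 1 of the start of a window,*
$$|V-U|\le\delta\mu|q|,\qquad G_U(q,a)\ge-\delta\mu|q|\ \ (a\in A),\qquad G_U(q,a)\ge\mu|q|\ \ (a\in A').$$
*Then $T(A')\le C\sqrt\delta$.*

*Proof.* Shift and normalize so that the window is $[0,\tau]$ and $|q_0|=1$. By (4.3) and Itô's formula,
$$\mathbb E^0\int_0^\tau e^{-rt}G_U(q_t,s_t)\,dt=(V-U)(q_0)-\mathbb E^0\big[e^{-r\tau}(V-U)(q_\tau)\big]\le2\delta\mu .$$
Hence $\mathbb E^0\int_0^\tau|q_t|\,s_t(A')\,dt\le3e\delta$. Since $|q_t|$ is the density of the subjective measure, this bounds the subjective expected time on $A'$.

The objective and subjective payoff drifts differ by a bounded amount. By Girsanov's theorem, the density of the objective measure with respect to the subjective one has a bounded second moment over the window. The time on $A'$ is at most one, so the Cauchy-Schwarz inequality gives the result. □

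The spiral will lie in the union $\mathcal R$ of three regions:
$$\begin{aligned}
\mathcal R_1&=\{\|R\|\le L/5000\},\\
\mathcal R_2&=\{\min(R_{31},R_{32})\ge\sqrt L\},\\
\mathcal R_3&=\{0.26L\le R_{12}\le0.32L,\ -\sqrt L\le R_{13}\le5L\}.
\end{aligned}$$

**Lemma 3.** *Consider a window starting at $R\in\mathcal R$ with leader $i$.*

*i) $T(A\setminus\{e_i\})\le Ce^{-c\,d(R)}$.*

*ii) If $j\ne k$ and $|R_{jk}|\le w<\sqrt L$, then $T(\{a:J_{jk}(a)=0\})\le C_we^{-c\|R\|}$, where $C_w$ may depend on $w$.*

The next lemma describes behavior once a state has been dismissed.

**Lemma 4.** *The following hold for a window starting at $R$.*

*i) If $\max(R_{12},R_{32})\ge2L$, then $T(A\setminus\{e_3,x_1\})\le Cr^c$.*

*ii) If $R_{23}\ge2L$ and $R_{21}\ge-L/3$, then $T(A\setminus\{e_1,x_2\})\le Cr^c$.*

*iii) If $j\in\{1,2\}$ and $R_{j,j+1}\ge2L$, then $T(A\setminus\{x_j\})\le Ce^{(L-R_{j,j-1})/2}$.*

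## 5 Long-Run Beliefs and Actions

### 5.1 The Spiral

Lemma 3 does not identify the action near a tie between two states. We first show that beliefs do not get stuck there.

Fix one of the log odds, $X=R_{jk}$, and a width $w\ge0$. Consider consecutive windows starting at $\tau_0<\tau_1<\cdots$, and write $X_n=X_{\tau_n}$. Paths are continuous, so $\tau_n\to\infty$. If $|X_n|>w$, call an action *adverse* in window $n$ when $\Delta_{jk}(a)\le0$. If $|X_n|\le w$, call it adverse only when $J_{jk}(a)=0$.

**Lemma 5.** *There is $\delta_0>0$, independent of $w$, with the following property. Let $\nu\le\infty$ be a stopping index such that $T(\text{adverse actions})\le\delta_0$ in every window $n<\nu$. Then for every $z>0$, conditional on the history at $\tau_0$,*
$$\mathbb P[X_n\ge X_0+c_wn-z\text{ for all }n\le\nu]\ge1-C_we^{-cz}.$$

Now consider the deterministic motion that follows the drift of $e_i$ while $i$ leads. By (4.1), if state $i$ takes the lead with $R_{i,i+1}=D$, it hands the lead to $i+1$ with $R_{i+1,i+2}=\kappa_iD$. The orbits are therefore polygonal spirals, and they are positive multiples of one another.

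Fix the orbit that passes through the points $\{R_{13}=0,\ R_{12}=\kappa^n\}$, $n\in\mathbb Z$. Mark successive points $z_k$ on it, one in each chamber it visits, so that $z_{k+6}=\kappa z_k$. We specify two of the marks in each lap:

- In the chamber $q_3>q_1>q_2$, mark the point with $R_{32}=\kappa^n/2$ and $R_{31}=\kappa^n/(2\kappa_3)$.
- In the chamber $q_1>q_2>q_3$, mark the point with $R_{13}=15\kappa^n$ and $R_{12}=(1-15/399)\kappa^n$.

Let the *leg* $\Lambda_k$ be the part of the orbit from $z_k$ to $z_{k+1}$.

**Lemma 6.** *Let $0\le k\le5$ and let $D$ exceed a sufficiently large constant. Suppose that the $D^{3/4}$-neighborhood of $D\Lambda_k$ lies in $\mathcal R$, and that $R\in D\Lambda_k$ at a stopping time. With conditional probability at least $1-1/D$, the process then hits the ray through $z_{k+1}$, and it first does so at a point $D'z_{k+1}$ with $|D'-D|\le CD^{2/3}$.*

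### 5.2 Leaving the Spiral

**Lemma 7.** *The following hold conditional on the history at a stopping time.*

*i) Let $j=2$, or let $j=1$ and $\xi=0$. If $R_{j,j+1}\ge3L$ and $R_{j,j-1}\ge-0.31L$, the agent settles on $x_j$ with probability at least $1-C/L$.*

*ii) Let $\xi=23$. If $R_{32}\ge3L$, beliefs fail to converge with probability at least $1-C/L$.*

*Proof of Theorem 1.* Six legs wind once around the origin. So the prior log odds $R_0$ lie on $D_0\Lambda_k$ for some $0\le k\le5$ and some $D_0\ge c\|R_0\|$. Taking $\bar p$ small makes $D_0$ as large as we wish.

Apply Lemma 6 to successive legs, using $\Lambda_{k+6}=\kappa\Lambda_k$. Suppose leg $k$ is begun on $D\Lambda_k$ with $D\ge0.99D_0$. Then the probability of failure on that leg is at most $C/(D_0\kappa^{k/6})$. On success, the multiplier $D$ changes by a fraction at most $C(D_0\kappa^{k/6})^{-1/3}$. Both bounds are summable in $k$.

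For large $D_0$, it follows that with probability at least $1-\varepsilon/2$ all legs are completed with multipliers in $[0.99D_0,1.01D_0]$, for as long as the required neighborhoods lie in $\mathcal R$. This choice of $\bar p$ does not depend on $r$.

We follow the process to the second specified mark of lap $n$ in case (i), and to the first in case (ii). Let $\hat D$ be $\kappa^n$ times any multiplier in the above range. Then
$$0.282L\le\hat D\le0.303L\ \text{ in case (i)},\qquad 6.93L\le\hat D\le8.08L\ \text{ in case (ii)}.$$
All the neighborhoods have radius $O(L^{3/4})=o(L)$. We check that they lie in $\mathcal R$ when $n$ is large.

Until state 3 takes the lead for the last time, the orbit satisfies $\|R\|\le\hat D/\kappa_3<L/6000$. This holds because the norm is convex along each straight piece and each $\kappa_i$ exceeds one. The neighborhood of this part lies in $\mathcal R_1$.

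Next consider the last straight piece on which state 3 leads. A point of its neighborhood that is outside $\mathcal R_2$ is within $o(L)$ of an end of the piece. Near the initial end, it lies in $\mathcal R_1$. The final end is approached only in case (i), and near it such a point lies in $\mathcal R_3$.

Finally, in case (i) the remaining part of the orbit has $0.27L\le R_{12}\le0.303L$ and $0\le R_{13}\le4.55L$. Its neighborhood lies in $\mathcal R_2\cup\mathcal R_3$.

In case (i), the process thus reaches a point with $R_{23}\ge14\hat D\ge3L$ and $R_{21}\ge-0.31L$. Lemma 7(i) applies with $j=2$.

In case (ii), it reaches a point with $R_{32}\ge3.4L$ and $0\le R_{31}\le L/10000$, so $R_{12}\ge3L$. Lemma 7(ii) applies if $\xi=23$, and Lemma 7(i) applies with $j=1$ if $\xi=0$.

Choose $n_0$ large enough that also $C/L\le\varepsilon/2$. □

### 5.3 Two States

Three is the smallest number of states for which convergence of beliefs can behave as in Corollary 1, apart from the ties that FRS exclude. This is a short consequence of their characterization.

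**Proposition 2.** *Consider a two-state problem with an interior prior that satisfies the assumptions of FRS: each state has its own unique optimal action, and no two actions are informationally equivalent. Assume that each of the two optimal actions, if informative, gives the log odds a nonzero objective drift. Then the probability that beliefs converge is zero or one, and it is nondecreasing in $r$. If all actions are informative, it does not depend on $r$.*

*Proof.* By Proposition 1 of FRS, beliefs converge almost surely if an uninformative action is optimal at some interior belief. Otherwise the probability is zero or one, according to the signs of the two drifts, which do not depend on $r$.

An uninformative action with mean payoff $g$ is optimal at a belief exactly when no strategy gives $\int_0^\infty e^{-rt}(d\pi_t-g\,dt)$ a positive subjective expectation. Suppose some strategy has a positive expectation at a rate $r'>r$. At rate $r$, the agent obtains the same expectation by following that strategy until an independent exponential time of rate $r'-r$ and then taking the uninformative action forever. So the set of beliefs at which the uninformative action is optimal grows with $r$. □

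## 6 Conclusion

With three subjective states, knowing that a misspecified agent is very patient need not tell us whether her beliefs converge, or whether she ends up with the best action or the worst. The true payoffs enter the proof only through strict inequalities on drifts. The conclusions therefore survive small changes in $\tilde\pi$, with $\kappa$ adjusted accordingly.

The construction does use two other features. The prior is lopsided, which keeps the phase of the spiral nearly deterministic. In addition, two actions each pool a pair of states exactly, just as a safe arm does. We leave open whether a patient limit exists for generic problems in which every action distinguishes every pair of states.

# Appendix

## A Proofs

### A.1 Proofs of Lemma 1 and Proposition 1

*Proof of Lemma 1.* (i) For any strategy, Itô's formula gives
$$U(q_0)\le\mathbb E^0\Big[\int_0^te^{-ru}q_u\cdot\ell(s_u)\,du+e^{-rt}U(q_t)\Big].$$
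The last term vanishes as $t\to\infty$, because $|q_t|$ is a martingale.

(ii) Fix $\delta>0$. At the current $q$, choose $k$ with $U_k(q)=U(q)$. Choose also an action $a$ and a ball of log odds centered at the current point, of radius at most one, on which $G_{U_k}(\cdot,a)<\delta|\cdot|$. The open sets where this inequality holds, one for each action, cover the closed set $\{U_k=U\}$. By the Lebesgue number lemma, the radii can be chosen bounded away from zero on compact sets of log odds.

Play $a$ until the log odds leave the ball or one unit of time passes, and repeat. Paths are continuous, so the switching times do not accumulate. Apply Itô's formula on each stage, using $U_k=U$ at its start and $U_k\ge U\ge0$ at its end. Summing over stages shows that the loss is at most $U(q_0)+\delta|q_0|/r$. Let $\delta\to0$. □

We now compute $G_W$ for $W=W^\iota$. Denote the $M$ term for the pair $\{i,j\}$ by $M_{ij}$, and the minimum of its two arguments by $m_{ij}$. When $\iota=0$, set $M_{23}=m_{23}=0$. Define
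$$\hat\ell_1=\ell_1-J_{12},\qquad\hat\ell_2=\ell_2-\iota J_{23}/200,\qquad\hat\ell_3=\ell_3.$$
In the order of the tables, $\hat\ell_1=(0,1,1,0,2)$, and $\hat\ell_2=(1,0,1.12,0.5,0)$ when $\iota=1$. Let
$$\Gamma(q,a)=q\cdot\hat\ell(a)-\sum_{i<j}J_{ij}(a)m_{ij},\qquad S_1=\{q_2\le rq_1\},\quad S_2=\{q_3\le rq_2/4000\}.$$
By (4.4),
$$G_W=\Gamma+J_{12}\,q_1\mathbf 1_{S_1}+\iota J_{23}\frac{q_2}{200}\mathbf 1_{S_2}-rW.\tag{A.1}$$
This function is upper semicontinuous. The bounds on $M$ and $N$ give
$$r(F_1+M_{12})\le C\sqrt r\,g_{12},\quad r(F_2+M_{23})\le C\sqrt r\,g_{23},\quad M_{ij}\le Cg_{ij}.\tag{A.2}$$
In particular, $G_W\ge\Gamma-C\sqrt r\,|q|$.

The tables show that, for $a\in\{e_1,e_2,e_3\}$ and every pair of states,
$$q_i\hat\ell_i(a)+q_j\hat\ell_j(a)\ge J_{ij}(a)m_{ij}.\tag{A.3}$$
If $\iota=1$, or if the pair is $\{1,3\}$, equality holds for one of $e_i$ and $e_j$. We also have $m_{ij}\le C\min\{q_i,q_j\}$. This yields the following bounds:
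$$\Gamma(q,e_k)\ge-Cq_{\min},\qquad \Gamma(q,e_k)\ge q_i-Cq_{\rm mid}\ \text{ if $i$ leads and }k\ne i;\tag{A.4}$$
$$\Gamma(q,x_1)\ge(q_2+q_3)/6;\tag{A.5}$$
$$\Gamma(q,x_2)\ge0,\qquad\Gamma(q,x_2)\ge q_1+q_3\ \text{ if $\iota=1$ or }3q_2\le q_1;\tag{A.6}$$
$$\Gamma(q,a)\ge q_2/7-Cq_3\ \text{ if $\iota=0$ and }a\in\{e_2,e_3\}.\tag{A.7}$$
The first part of (A.4) is (A.3) for the two most likely states, and the second uses $\hat\ell_i(e_k)\ge1$. For (A.5), use $m_{13}\le3q_3/361$ and $m_{23}\le7q_2/3600$. For (A.6), use $\Gamma(q,x_2)\ge2q_1-m_{12}+19q_3$. For (A.7), use $\min\{2q_1,3q_2\}\le(6q_1+12q_2)/7$.

*Proof of Proposition 1.* Say that a positive function $U$ *decays* under $a$ if $\mathcal L_aU\le-cU$. By (4.4), $\mathcal L_ag_{ij}=-J_{ij}(a)g_{ij}/4$. The function $\Psi$ is increasing, concave and homogeneous of degree one in $(g_{12},g_{13},g_{23})$. Hence $\mathcal L_a\Psi\le0$ for all $a$, and $\mathcal L_{e_k}\Psi\le-\Psi/4$.

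*Lower bound.* We claim that
$$\begin{aligned}
G_W(q,e_k)&\ge-C\Psi-C\sqrt r\,(g_{12}+g_{13}+g_{23}),\\
G_W(q,x_1)&\ge-C\sqrt r\,(g_{13}+g_{23}+q_1^{3/4}q_3^{1/4}+r|q|),\\
G_W(q,x_2)&\ge-C\sqrt r\,(g_{12}+g_{13}+r|q|).
\end{aligned}\tag{A.8}$$
The first line follows from (A.1), (A.2) and (A.4).

For the second line, take a large constant $C'$. If $q_2\ge C'rq_1$, then (A.2) gives $r(F_1+M_{12})\le q_2/6$, and (A.5) suffices. If $q_2<C'rq_1$, write
$$G_W(q,x_1)=(q_2-rF_1)+(q_3-100m_{13})-rM_{12}-\Big(100m_{23}+\frac{\iota q_2}2\mathbf 1_{S_2^c}\Big)-r(\iota F_2+M_{13}+M_{23}).$$
The first two terms are nonnegative, and $rM_{12}\le Cr^{3/2}q_1$. The expression in large parentheses is at most
$$C\min\{q_2,q_3/r\}\le Cq_2^{3/4}(q_3/r)^{1/4}\le C\sqrt r\,q_1^{3/4}q_3^{1/4}.$$
The last term is covered by (A.2).

The third line follows from (A.2) and (A.6) when $\iota=0$. When $\iota=1$ we have $m_{12}+m_{13}\le2q_1$, so it is enough to show that
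$$20q_3-r(F_2+M_{23})\ge-Cr^{3/2}q_2.$$
If $q_3\ge C'rq_2$, the left side is nonnegative by (A.2). Otherwise use $rF_2\le20q_3$ and $rM_{23}\le Cr^{3/2}q_2$. This proves (A.8).

Now set
$$U=W-C_1\Psi-C_1\sqrt r\,(g_{12}+g_{13}+g_{23}+q_1^{3/4}q_3^{1/4}+|q|).$$
Each subtracted function $H$ adds $(r-\mathcal L_a)H\ge rH$ to $G_W$. In each line of (A.8), every function on the right other than $r|q|$ decays under the action concerned. So $G_U\ge0$ for large $C_1$, and Lemma 1(i) gives the lower bound.

*Upper bound.* We apply Lemma 1(ii) to $W+C_1(\Psi+\Phi+K^\iota)$. Each of $\Phi$ and $K^\iota$ is the minimum of two branches, so this function is the minimum of four test functions. The first branches are multiples of $g_{13}$, $g_{12}$ and $g_{23}$. For the monomials in the second branches, (4.4) gives the following.

| Function | Exponents | Decays under |
|---|---|---|
| $\Phi$ | $(3/4,\,-1/4,\,1/2)$ | every action |
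| $K^1$ | $(1/2,\,1/2+\gamma,\,-\gamma)$ | every action except $x_1$ |
| $K^0$ | $(-2,\,5/2,\,1/2)$ | every action except $x_2$ |

At each $q$ we choose an action, never using an excepted action where the corresponding second branch attains the minimum. All active error terms then contribute nonpositively to $G$. It suffices to bound $G_W$ by a constant times an active error term that decays, or by a constant times $rK^\iota$. We use freely that every summand of $W$ is nonnegative and concave.

1. *$q\in S_1$.* Here $\Phi=g_{13}$, and only the first branch of $K^1$ is active. If $q_1\ge q_3$, choose $x_1$, for which $G_W\le q_2+q_3-rF_1=q_3\le\Phi$. Otherwise choose $e_3$, for which $G_W\le2q_1+4q_2\le6\Phi$.

2. *$\iota=1$ and $q\in S_2\setminus S_1$.* Only the first branch of $K^1$ is active. If $q_2\ge q_1$, choose $x_2$, for which $G_W\le3q_1+20q_3-rF_2=3q_1\le3g_{12}$. Otherwise choose $e_1$, for which $\mathcal L_{e_1}F_1=-q_1$ and so $G_W\le3q_2+3q_3\le6g_{12}$.

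3. *$\iota=1$ and $q\notin S_1\cup S_2$.* Choose an $e_k$ that gives equality in (A.3) for the two most likely states. Then $G_W\le\Gamma\le Cq_{\min}\le C\Psi$.

4. *$\iota=0$, $q\notin S_1$ and $3q_2\le2q_1$.* If $q_3\le q_2$, choose $e_1$, for which $G_W\le3q_3$. Otherwise choose an $e_k$ that gives equality in (A.3) for $\{1,3\}$, for which $G_W\le4q_2$. In both cases $G_W\le4q_{\min}\le C\Psi$.

5. *$\iota=0$ and $3q_2>2q_1$.* Only the first branch of $K^0$ is active. If $q_3\ge rq_2$, choose $e_3$, for which $G_W\le7q_2\le7K^0$. Otherwise choose $x_2$, for which $G_W\le\Gamma\le20q_3\le20rK^0$.

So the hypothesis of Lemma 1(ii) holds for a sufficiently large $C_1$ that does not depend on $r$. □

### A.2 Proofs of Lemmas 3 and 4

Within distance 1 of the start of a window, ratios of coordinates of $q$ change by bounded factors. The estimates below therefore hold throughout that neighborhood, as Lemma 2 requires.

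*Proof of Lemma 3.* Use $\iota=1$ on $\mathcal R_1$ and $\iota=0$ on $\mathcal R_3$. We first show that
$$\Phi+K^\iota+\sqrt r\,|q|\le Cr^cq_{\rm mid}.\tag{A.9}$$
On $\mathcal R_1$, all ratios of coordinates are at most $Cr^{-\gamma/2}$. The left side is then at most $Cr^{\gamma-\gamma^2/2}|q|\le Cr^{(\gamma-\gamma^2)/2}q_{\rm mid}$. On $\mathcal R_3$,
$$\Phi\le r^{1/4}(q_1/q_2)^{3/4}g_{23}\le Cr^{0.01}g_{23},\qquad K^0\le Cr^{0.02}g_{23},\qquad \sqrt r\,|q|\le Cr^{0.18}e^{\sqrt L}q_2.$$
There we also have $g_{23}\le Ce^{\sqrt L}q_{\rm mid}$ and $q_2\le q_{\rm mid}$. This proves (A.9).

By Proposition 1 and (A.4)–(A.6), both $|V-W|$ and the negative part of $G_W$ are at most $C(\Psi+r^cq_{\rm mid})$. Since $\|R\|\le6L$ on these two regions,
$$\Psi+r^cq_{\rm mid}\le C\min\{e^{-c\,d(R)}q_{\rm mid},\ e^{-c\|R\|}|q|\}.$$

If $d(R)$ exceeds a large constant, (A.4)–(A.6) and (A.9) give $G_W(q,a)\ge cq_{\rm mid}$ for every $a\ne e_i$. Lemma 2 then yields (i). For bounded $d(R)$, part (i) is trivial.

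For (ii), the only cases of $J_{jk}(a)=0$ are $x_1$ with the pair $\{1,2\}$ and $x_2$ with the pair $\{2,3\}$. In either case, $|R_{jk}|\le w$ and (A.5), (A.6), (A.9) give $G_W(q,a)\ge ce^{-w}|q|$. Lemma 2 applies again.

On $\mathcal R_2$, put $\rho=\min(R_{31},R_{32})$. We have $F_j\le CLq_j+Cg_{j,j+1}$ for $j=1,2$. Proposition 1 with $\iota=1$ therefore gives $V\le CLe^{-\rho/2}|q|$. Every $a\ne e_3$ has $q\cdot\ell(a)\ge q_3\ge|q|/3$. Apply Lemma 2 with $U=0$ and use $L\le\rho^2$ to obtain
$$T(A\setminus\{e_3\})\le Ce^{-\rho/5}.$$
This gives (i), since $\rho\ge d(R)$. In (ii) the pair must be $\{1,2\}$, and then $\|R\|\le\rho+w$. □

*Proof of Lemma 4.* (i) Let $U=M(2q_1/529,\,q_3/100)$. Then
$$G_U(q,a)=q_2\ell_2(a)-rU+\Big[q_1\ell_1(a)+q_3\ell_3(a)-J_{13}(a)\min\Big\{\frac{2q_1}{529},\frac{q_3}{100}\Big\}\Big].$$
The bracket is nonnegative for $e_3$ and $x_1$, and it vanishes for one of them. For the other three actions it is at least $c(q_1+q_3)$, because the minimum is at most $4q_1/1587+q_3/300$. Since $g_{13}$ decays under every action, Lemma 1 gives
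$$U-Crg_{13}\le V\le U+4q_2/r.$$
In the region considered, $q_2\le Cr^2|q|$. Hence Lemma 2 applies with $\mu=c$ and $\delta=Cr$.

(ii) Here $q_3\le Cr^2q_2$ and $|q|\le Cr^{-1/3}q_2$. Therefore
$$\Psi+\Phi+K^0+\sqrt r\,|q|\le g_{23}+g_{13}+r^{-1/2}g_{23}+\sqrt r\,|q|\le Cr^{1/6}q_2.$$
So $|V-W^0|$ and the negative part of $G_{W^0}$ are at most $Cr^{1/6}q_2$. By (A.5) and (A.7), $G_{W^0}\ge cq_2$ for $e_2$, $e_3$ and $x_1$. Apply Lemma 2.

(iii) Let $k=j+1$ and $\beta=10^{-4}$. Set $\phi(t)=t$ for $t\le1$ and $\phi(t)=2-1/t$ for $t>1$, and define
$$U=\beta q_j\,\phi\Big(\frac{\ell_k(x_j)q_k}{\beta rq_j}\Big).$$
Then $\mathcal L_aU\ge-2\beta J_{jk}(a)q_j$ and $rU\le\min\{\ell_k(x_j)q_k,\,2\beta rq_j\}$. Thus $G_U(q,x_j)\ge0$, and $G_U(q,a)\ge q_j/2$ for $a\ne x_j$. Lemma 1 gives $V\ge U$.

When $q_k\le Cr^2q_j$, we have $U=\ell_k(x_j)q_k/r$. Playing $x_j$ forever then shows that $V\le U+Cq_{j-1}/r$. If $R_{j,j-1}\ge0$, apply Lemma 2 with $\mu=c$ and $\delta=Ce^{L-R_{j,j-1}}$. Otherwise the claim is trivial. □

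### A.3 Proofs of Lemmas 5, 6 and 7

*Proof of Lemma 5.* Write $\Delta=\Delta_{jk}$ and $J=J_{jk}$. Choose $0<\theta<\theta'$ such that $\Delta(a)-\theta J(a)>0$ whenever $\Delta(a)>0$, and $\Delta(a)+\theta'J(a)>0$ whenever $J(a)>0$. Let $h=\theta'$ on $[-w-1,w+1]$ and $h=-\theta$ elsewhere. Define
$$f(x)=\int_x^\infty\exp\Big(\int_0^yh(u)\,du\Big)dy.$$
Both $f$ and $|f'|$ lie between positive multiples of $e^{-\theta x}$, with constants depending on $w$.

Under action $a$, the objective drift of $f(X)$ is $-|f'(X)|\,(\Delta(a)+J(a)h(X))$. Within window $n$, the quantity $|f'(X)|$ stays within a factor $e^{\theta'}$ of $|f'(X_n)|$. So the drift is at most $-c|f'(X_n)|$ for actions that are not adverse, and at most $C|f'(X_n)|$ for adverse ones. These constants do not depend on $w$.

The expected length of a window is at least $c$. For a sufficiently small $\delta_0$, it follows that on $\{n<\nu\}$,
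$$\mathbb E[f(X_{n+1})\mid\mathcal F_{\tau_n}]\le f(X_n)-c|f'(X_n)|\le e^{-c_w}f(X_n).$$
Hence $e^{c_w(n\wedge\nu)}f(X_{n\wedge\nu})$ is a nonnegative supermartingale. The maximal inequality and the comparison of $f$ with $e^{-\theta x}$ give the claim. □

*Proof of Lemma 6.* Restart the clock at the given stopping time. The leg crosses exactly one line $\{X=0\}$, where $X$ is one of the log odds, oriented to increase along the leg. By (4.1), $X$ has positive drift under the leader's action $e_i$ in both chambers that the leg meets. The neighborhood of $D\Lambda_k$ is at distance at least $cD$ from the other two lines.

Let $\nu$ be the first index $n$ such that $R_{\tau_n}$ is outside this neighborhood or $n\ge D^2$. Fix $w$ so that the bound in Lemma 3(i) is at most $\delta_0$ when $d(R)\ge w$. For large $D$, the two parts of Lemma 3 verify the hypothesis of Lemma 5.

Apply Lemma 5 from every $\tau_m$ with $m<\nu$, taking $z=\sqrt D$. Outside an event of probability $CD^2e^{-c\sqrt D}$,
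$$X_n-X_m\ge c(n-m)-\sqrt D\qquad\text{for all }m\le n\le\nu.\tag{A.10}$$
Since $|X|\le CD$ up to $\tau_\nu$, this gives $\tau_\nu\le\nu\le CD<D^2$. So the process does leave the neighborhood.

By (A.10), the windows before $\nu$ fall into three consecutive blocks, any of which may be empty. In the first, $X_n<-\sqrt D$. The second contains $O(\sqrt D)$ windows. In the third, $X_n>\sqrt D$.

In windows with $|X_n|>\sqrt D$, Lemma 3(i) bounds the total expected time on actions other than the leader's $e_i$ by $CD^2e^{-c\sqrt D}$. So this time is at most one, outside an event of that probability. The martingale part of $R$ is at most $D^{2/3}$ on $[0,CD]$, outside an event of probability $Ce^{-cD^{1/3}}$. For large $D$, the three exceptional events have total probability below $1/D$.

Let $\psi(t)$ start at the initial log odds, move with the orbit's velocity in the first chamber while $X<0$, and move with its velocity in the second chamber afterwards. Outside the exceptional events, the increments of $R$ in the first and third blocks agree with these two velocities up to $O(D^{2/3})$. The middle block lasts $O(\sqrt D)$ and has $|X|=O(\sqrt D)$. Both velocities increase $X$ at a positive rate, so this block occurs within time $O(D^{2/3})$ of the corner of $\psi$. Therefore
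$$\|R_t-\psi(t)\|\le CD^{2/3}\qquad\text{for }t\le\tau_\nu.$$

At time $\tau_\nu$ the process is at distance at least $D^{3/4}$ from the leg. So $\psi$ has passed $Dz_{k+1}$ by a distance of order $D^{3/4}$. The leg, slightly prolonged, meets the ray through $z_{k+1}$ only at $Dz_{k+1}$, and does so transversally. By continuity $R$ has hit this ray, and its first hitting point is within $CD^{2/3}$ of $Dz_{k+1}$. □

*Proof of Lemma 7.* (i) Put $X=R_{j,j-1}$ and $Z=R_{j,j+1}$. By (4.1) and (4.2), $X$ has positive drift under both $e_{j-1}$ and $x_j$. The process $Z$ has positive drift under $e_{j-1}$ and is constant under $x_j$.

Let $c_0$ be the rate $c_w$ in Lemma 5 for $w=0$. Let $\nu$ be the first $n$ such that
$$Z_n<2L\qquad\text{or}\qquad X_n<-0.32L+c_0n.$$
Before $\nu$, Lemma 4(i) or (ii) gives $T(A\setminus\{e_{j-1},x_j\})\le Cr^c$. By Lemma 5 with $z=0.01L$, the probability that the second inequality occurs at $\nu$ is at most $Cr^c$.

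For $n<\nu$, Lemma 4(iii) also gives $T(A\setminus\{x_j\})\le Ce^{(1.32L-c_0n)/2}$. Use this bound for $n\ge3L/c_0$. For smaller $n$, use the bound $Cr^c$ above and the fact that windows have length at most one. Summing shows that, before $\tau_\nu$, the expected time on actions other than $x_j$ is at most $CL$. The expected time on actions outside $\{e_{j-1},x_j\}$ is at most $CLr^c$.

Consequently the accumulated negative drift of $Z$ has expectation at most $CLr^c$, and its martingale part has expected quadratic variation at most $CL$. By the Markov and Doob inequalities, $Z$ falls by $L$ before $\tau_\nu$ with probability at most $C/L$.

Thus $\nu=\infty$ with probability at least $1-C/L$. On that event $X\to\infty$, and the time on actions other than $x_j$ is almost surely finite. The latter implies that $Z$ converges. So the agent settles on $x_j$.

(ii) Both $e_3$ and $x_1$ give $R_{32}$ positive drift. Stop at the first window that starts with $R_{32}<2L$, and apply Lemma 4(i) and Lemma 5 with $w=0$ and $z=L$. With probability at least $1-Cr^c$, there is no such window and $R_{32}\to\infty$, so $p_t(2)\to0$.

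It remains to show that beliefs almost surely do not converge to a point with $p(2)=0$. Letting $z\to\infty$ in Lemma 5, and starting at each integer time, gives the following principle. If the hypothesis of that lemma holds for all windows starting in some set of beliefs, then $X\to\infty$ on almost every path that eventually remains in the set. We apply this to the three possible kinds of limit.

First, $V(p)\le p\cdot\ell(e_3)/r$ tends to zero as $p(3)\to1$. By Lemma 2 with $U=0$, there is a neighborhood of certainty of state 3, depending on $r$, in which $T(A\setminus\{e_3\})\le\delta_0$. Since $\Delta_{13}(e_3)>0$, remaining there would force $R_{13}\to\infty$. This contradicts convergence to certainty of state 3.

Second, the same argument applies near certainty of state 1, with $x_1$ in place of $e_3$, because $\Delta_{31}(x_1)>0$.

Third, if the limit gives positive probability to both states 1 and 3, then eventually $|R_{13}|\le w$ for some integer $w$. No action is adverse on that set, since $J_{13}>0$ for all actions. The principle would again force $R_{13}\to\infty$, a contradiction. □
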